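# Network Assisted Covariance Estimation for All Portfolios: A Threshold at $r+1$ Periods and the Exact Minimax Error

Claude

*Autonomous unpublished manuscript*

**Abstract:** A network whose latent positions are linear in the factor loadings improves the average accuracy of estimated loadings. We ask whether it can replace a long time series when one covariance estimate must forecast the variance of every portfolio. Consider $p$ assets, $r$ factors and $T$ periods. A dense network that reflects all the factors lowers the number of periods needed for forecasts within a constant factor from order $p$ to exactly $r+1$. It does not lower the number needed for consistent forecasts, which remains $T\gg p$. When the idiosyncratic covariance can be estimated by thresholding, the local minimax value of the largest logarithmic forecast error is $\operatorname{arsinh}\sqrt{p/T_{\rm eff}}+o(1)$, for an explicit effective sample size $T_{\rm eff}$. An estimator based on two convex programs attains this value at every network strength. If the network misses a single factor, the value is the same as with no network.

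**Key words and phrases:** approximate factor model, latent space model, minimax constant, portfolio risk, van Trees inequality

## 1. Introduction

Factor models are the usual basis for estimating the covariance matrix of many asset returns. The loadings are estimated by principal components or by likelihood, and the residual covariance is regularized (Fan et al., 2013; Bai and Liao, 2016). These methods need many periods, which motivates the use of auxiliary information. For example, Fan et al. (2016) projected the data onto a space spanned by observed characteristics.

Networks are another source of information. Yu et al. (2020) used them to penalize the loadings, and Zhang et al. (2022) modeled edges and node variables with shared latent positions. Zhao, Fan and Zhang (preprint; hereafter ZFZ) proposed the network assisted approximate factor model (NAAF), in which the latent positions are linear in the loadings. They obtained faster rates for the loadings, bounded the covariance error in a normalized Frobenius norm, and used the estimate to build portfolios. That norm averages over $p$ directions, so it does not protect an individual portfolio. Indeed, discarding the factors altogether costs at most $\sqrt{r/p}$ in it (Remark 1).

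Guarantees for portfolios have been studied without networks. Wang and Fan (2017) controlled the relative error for a restricted class of portfolios. Gurdogan and Shkolnik (2024) corrected principal components for one given quadratic program when $T$ is fixed. The closest work is Donoho and Ghorbani (2018), who studied a loss that covers all portfolios. They found the best orthogonally equivariant estimator under white noise, fixed spikes and $T\asymp p$. Their argument rests on rotational symmetry, which both the network and a general idiosyncratic covariance destroy.

In this paper, we ask how many periods a network can replace when the variance of every portfolio must be forecast. The error is the largest absolute log ratio of forecast to true variance. For a network that reflects all $r$ factors with nonvanishing strength, the minimax error behaves as follows. The last row assumes a sparse idiosyncratic covariance.

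| Periods | Without the network | With the network |
|---|---|---|
| $T\le r$ | $\frac12\log p+O(1)$ | $\frac12\log p+O(1)$ |
| $r+1\le T\le p$ | $\frac12\log(p/T)+O(1)$ | bounded, and bounded away from $0$ |
| $T/p\to\infty$ | $o(1)$ | $o(1)$ |

We make three contributions. First, we determine the minimax error up to a bounded term for every $T$ and every network strength. Second, we find its exact constant and attain it adaptively. The lower bound covers all estimators and holds with probability tending to one. With no network and white noise, the constant and the shrinkage reduce to the large-spike limits of those of Donoho and Ghorbani (2018). Third, we show that plugging consistent estimates into the factor decomposition is strictly suboptimal.

Section 2 presents the model and the estimators. Section 3 states the results, Section 4 evaluates them in an example, and Section 5 concludes. The proofs are in the Supplementary Material below.

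## 2. Methodology

### 2.1 Model and Loss Function

We observe
$$Y_t=\mu+Bf_t+e_t,\qquad t=1,\dots,T, \tag{2.1}$$
where $B=(b_1,\dots,b_p)^\top\in\mathbb R^{p\times r}$, and the vectors $f_t\sim N(0,I_r)$ and $e_t\sim N(0,\Sigma_e)$ are all independent. The number $r$ is fixed and known. The target is $\Sigma_Y=BB^\top+\Sigma_e$. We normalize the factors in the population, and not in the sample, because forecasts concern future periods.

Independently, we observe a symmetric adjacency matrix $A$ with zero diagonal and independent edges,
$$\operatorname{logit}\Pr(A_{ij}=1)=\Theta_{ij},\qquad \Theta=B\Omega B^\top+\alpha\mathbf 1_p^\top+\mathbf 1_p\alpha^\top. \tag{2.2}$$
This is model (2.3) of ZFZ. The symmetric matrix $\Omega$ may be indefinite, singular or zero. Its smallest singular value $v$ measures the strength of the network. All of $\mu,B,\Sigma_e,\Omega,\alpha$ are unknown.

The loss of an estimate $\check\Sigma$ is the Thompson metric
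$$d(\check\Sigma,\Sigma_Y)=\sup_{w\ne0}\left|\log\frac{w^\top\check\Sigma w}{w^\top\Sigma_Yw}\right|,$$
which is infinite if $\check\Sigma$ is not positive definite. Thus $d\le\rho$ means that every portfolio variance is forecast within the factor $e^\rho$. We also use the scale-free version $d_0(\check\Sigma,\Sigma_Y)=\min_{a>0}d(a\check\Sigma,\Sigma_Y)\le d(\check\Sigma,\Sigma_Y)$.

**Remark 1.** ZFZ follow Fan et al. (2013) in using the loss $p^{-1/2}\|\Sigma_Y^{-1/2}(\check\Sigma-\Sigma_Y)\Sigma_Y^{-1/2}\|_F$. For $\check\Sigma=\Sigma_e$, the matrix inside the norm has rank $r$ and eigenvalues in $[-1,0]$. That loss is then at most $\sqrt{r/p}$, whereas $d=\log p+O(1)$ for pervasive factors.

To define the effective sample size, put $n=T-1$, $\tau=n/p$ and $\nu_{ij}=\operatorname{var}(A_{ij})$. Let
$$\bar b_i=\frac{\sum_{j\ne i}\nu_{ij}b_j}{\sum_{j\ne i}\nu_{ij}},\qquad \Phi_i=\frac1p\sum_{j\ne i}\nu_{ij}(b_j-\bar b_i)(b_j-\bar b_i)^\top,\qquad \mathcal I=\operatorname{diag}(\Omega\Phi_i\Omega)_{i\le p}. \tag{2.3}$$
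Here $p\,\Omega\Phi_i\Omega$ is the information about $b_i$ in the edges of node $i$ when $\alpha_i$ is unknown. Writing $V_{ij}$ for the $r\times r$ blocks of $V$, set
$$V=(\mathcal I+\tau\Sigma_e^{-1}\otimes I_r)^{-1},\qquad G=\frac1p\sum_{i,j}(\Sigma_e^{-1})_{ij}V_{ij},\qquad \gamma=\lambda_{\max}(G),\qquad T_{\rm eff}=\frac p\gamma. \tag{2.4}$$

### 2.2 Computing Algorithm

Let $Z=n^{-1/2}(Y_1,\dots,Y_T)O_T$, where the $n$ columns of $O_T$ are orthonormal and orthogonal to $\mathbf 1_T$. Then $ZZ^\top$ is the sample covariance matrix. Let $J=I_p-\mathbf 1_p\mathbf 1_p^\top/p$, and let $\operatorname{vec}$ stack the rows of a matrix.

Fix a constant $M\ge\max_{i,j}|\Theta_{ij}|$. Let $\psi(x)=\log(1+e^x)$ on $[-M,M]$, continued outside by its second-order Taylor polynomials at $\pm M$. For symmetric $\Theta'$, define the strongly convex function
$$L_A(\Theta')=\sum_{i,j}\{\psi(\Theta'_{ij})-A_{ij}\Theta'_{ij}\}.$$
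Take the $r$ eigenvectors of $J\Theta'J$ in $\mathbf 1_p^\perp$ whose eigenvalues are largest in modulus. Let $\mathcal Q(\Theta')$ project onto the orthogonal complement of these vectors and $\mathbf 1_p$. Below, $\|\cdot\|_*$ is the nuclear norm, $\sigma_r$ is the $r$th singular value, and $^+$ is the pseudoinverse.

**Algorithm 1**

1. Compute $\tilde\Theta=\operatorname{argmin}\{L_A(\Theta')+2\sqrt p\,\|\Theta'\|_*\}$. Set $\tilde Q=\mathcal Q(\tilde\Theta)$ and $\tilde v=\sigma_r(J\tilde\Theta J)/p$.

2. Set $\tilde Z=(I_p-\tilde Q)Z$ if $\tilde v^2\ge\tau$, and $\tilde Z=Z$ otherwise. With $\tilde s=\{1+1/(\tau+\tilde v^2)\}^{1/2}$, the *simple estimator* is
$$\tilde\Sigma_Y=\tilde sI_p+\tilde s^{-1}\tilde Z\tilde Z^\top.$$

3. Compute $\hat\Theta=\operatorname{argmin}\{L_A(\Theta'):\tilde Q\Theta'\tilde Q=0\}$ and $\hat Q=\mathcal Q(\hat\Theta)$.

4. Let $\hat U$ hold the leading $r$ right singular vectors of $Z$, and set $\hat B_Y=Z\hat U$. Obtain $\hat\Sigma_e$ from $ZZ^\top-\hat B_Y\hat B_Y^\top$ by setting to zero the off-diagonal entries smaller than $t_p$ in modulus.

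5. Set $\hat B_A=(I_p-\hat Q)\hat B_Y$ and $\hat\Omega=(J\hat B_A)^+\hat\Theta\{(J\hat B_A)^+\}^\top$. If $p\tilde v^2\ge\sqrt n$, compute $\hat{\mathcal I}$ from (2.3) using $\hat B_A$, $\hat\Omega$ and the weights $\psi''(\hat\Theta_{ij})$. Otherwise set $\hat{\mathcal I}=0$.

6. Compute $\hat V$ and $\hat\gamma$ from (2.4) using $\hat{\mathcal I}$ and $\hat\Sigma_e$, and set
$$\operatorname{vec}\hat B=\hat V\{\hat{\mathcal I}\operatorname{vec}\hat B_A+\tau(\hat\Sigma_e^{-1}\otimes I_r)\operatorname{vec}\hat B_Y\}.$$
The *efficient estimator* is
$$\hat\Sigma_Y=\sqrt{1+\hat\gamma}\;\hat\Sigma_e+\frac{\hat B\hat B^\top}{\sqrt{1+\hat\gamma}}. \tag{2.5}$$
If $\hat\Sigma_e$ is not positive definite, return $\tilde\Sigma_Y$ instead.

Step 1 follows the convex approach of Ma et al. (2020). The projection in Steps 2 and 5 is that of Fan et al. (2016), with estimated covariates. Step 4 is the POET method of Fan et al. (2013).

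### 2.3 Benefits of Network

The following informal argument explains the results. A portfolio $w$ that is hedged against the factors has variance of order $\|w\|^2$. Its estimated exposure can be wrong by $\|\hat B-B\|\,\|w\|$. The relevant error is therefore $\|\hat B-B\|$ itself, with no division by $\sqrt p$.

The panel alone makes this error of order $\sqrt{p/T}$. In the network, each node has $p-1$ potential edges, so each row has error of order $p^{-1/2}$ and the total error is of order one. This is enough for bounded forecast errors, but not for vanishing ones.

The network says nothing about the average loading, because a common shift of the $b_i$ is absorbed by $\alpha$. The panel must determine these $r$ numbers along with the average of $\mu$. This takes $r+1$ periods.

## 3. Theoretical Properties

We write $\|\cdot\|$ for the Euclidean and spectral norms. Limits are taken as $p\to\infty$ along arbitrary sequences of parameters and sample sizes, so the upper bounds are uniform.

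**Assumption 1.** For a constant $K\ge1$, the quantities $\max_i\|b_i\|$, $\max_i|\alpha_i|$, $\|\Omega\|$, $\|\Sigma_e\|$ and $\|\Sigma_e^{-1}\|$ are at most $K$, and $\sigma_r(p^{-1}B^\top JB)\ge1/K$. We denote this parameter set by $\Xi_K$.

**Assumption 2.** Each row of $\Sigma_e$ has at most $m_p$ nonzero entries, and $\sqrt{\log(p)/T}+p^{-1/2}\ll t_p\ll1/m_p$.

Assumption 1 corresponds to the conditions of ZFZ for pervasive factors and a dense network, but it places no lower bound on $v$. Assumption 2 is needed only for Theorem 2. For bounded $m_p$, it can be met whenever $T\gg\log p$.

By Lemma 1 below, there are constants $c,C>0$ such that
$$T-1+cpv^2\le T_{\rm eff}\le T-1+Cpv^2. \tag{3.1}$$
Define
$$\rho_p=\begin{cases}\frac12\log p,&T\le r,\\[2pt] \frac12\log\{1+p/(T+pv^2)\},&T\ge r+1.\end{cases}$$

**Theorem 1.** *Under Assumption 1, if $T\ge r+1$, then $d(\tilde\Sigma_Y,\Sigma_Y)\le\rho_p+O_p(1)$.*

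In particular, if $v$ is bounded away from zero, $r+1$ periods suffice to forecast every portfolio variance within a factor $O_p(1)$. No sparsity of $\Sigma_e$ is required. The next two theorems give the exact constant.

**Theorem 2.** *Under Assumptions 1 and 2, $\hat\gamma/\gamma\to1$ in probability, and*
$$d(\hat\Sigma_Y,\Sigma_Y)\le\operatorname{arsinh}\sqrt{p/T_{\rm eff}}+o_p(1).$$

**Theorem 3.** *Fix a sequence of parameters in $\Xi_K$, with effective sample size $T_{\rm eff}$, and let $T\to\infty$. For each $\varepsilon\in(0,1)$, there are priors $\Pi_p$ with the following properties. They move each entry of $(B,\alpha)$ by $O(T_{\rm eff}^{-1/2})$ and fix $\mu,\Omega,\Sigma_e$. For every estimator $\check\Sigma$,*
$$\Pr\nolimits_{\Pi_p}\Big[d_0(\check\Sigma,\Sigma_Y)\le\operatorname{arsinh}\big\{(1-\varepsilon)\sqrt{p/T_{\rm eff}}\big\}\Big]\to0 .$$

On the support of $\Pi_p$, the matrices $\Phi_i$ vary by $o(1)$, so $T_{\rm eff}$ varies by a factor $1+o(1)$. Also, $\operatorname{arsinh}\{(1-\varepsilon)x\}\ge\operatorname{arsinh}x+\log(1-\varepsilon)$. Hence $\operatorname{arsinh}\sqrt{p/T_{\rm eff}}$ is the local minimax error, up to $o(1)$, for both $d$ and $d_0$. There are four consequences.

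1. By (3.1), consistency is possible if and only if $T/p\to\infty$, with or without the network.

2. If $v$ is bounded away from zero and $T=o(p)$, then
$$G=p^{-1}\sum_i(\Sigma_e^{-1})_{ii}\,\Omega^{-1}\Phi_i^{-1}\Omega^{-1}+o(1).$$
For bounded $m_p$, the minimax error is thus asymptotically constant over the whole range $\log p\ll T\ll p$.

3. If $\Omega$ is singular, as Remark 1 of ZFZ allows, then $T_{\rm eff}=T-1$. A network that misses one factor gives no gain, even in the constant.

4. An investor with expected excess returns $z$ holds a multiple of $\check\Sigma^{-1}z$. The smallest fraction of the optimal Sharpe ratio attained over all $z$ is $1/\cosh d_0$ (Donoho and Ghorbani, 2018, Lemma 1.5.1). The best fraction that can be guaranteed is therefore asymptotic to $\{T_{\rm eff}/(T_{\rm eff}+p)\}^{1/2}$.

We next show that Theorem 1 is sharp for every $T$, and that it fails at $T=r$.

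**Theorem 4.** *Fix a sequence of parameters in $\Xi_K$ and sample sizes $T\ge1$. For every estimator $\check\Sigma$ and every $a_p\to\infty$, there is a sequence in $\Xi_{2K}$, with the same $\Omega$ and $\Sigma_e$, along which $\Pr\{d(\check\Sigma,\Sigma_Y)\le\rho_p-a_p\}\to0$.*

The eigenvalues of $\Sigma_Y$ lie between $c$ and $Cp$, so $d(\sqrt p\,I_p,\Sigma_Y)\le\frac12\log p+O(1)$. For $T\le r$, therefore, no estimator improves on this data-free choice by more than a bounded amount.

Finally, we show that the reweighting in (2.5) cannot be omitted.

**Proposition 1.** *In the setting of Theorem 3, let $\check\Sigma=\check B\check B^\top+\check\Sigma_e$ with $\check B\in\mathbb R^{p\times r}$. Suppose that, under $\Pi_p$, $\|\check\Sigma_e-\Sigma_e\|=o_p(1)$ and $\min_{O^\top O=I_r}p^{-1}\|\check BO-B\|_F^2=o_p(1)$. Then*
$$d_0(\check\Sigma,\Sigma_Y)\ge2\operatorname{arsinh}\{(1-\varepsilon)\sqrt\gamma/2\}-o_p(1).$$

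We have $2\operatorname{arsinh}(x/2)>\operatorname{arsinh}x$ for $x>0$, and the ratio tends to $2$ as $x\to\infty$. The proposition applies to the NAAF estimate whenever its two components are consistent in this sense.

## 4. An Example

Let $r=1$, $\Sigma_e=I_p$ and $\Omega=\omega$. Take $b_i=b+z_i$, where half of the $z_i$ equal $1$ and half equal $-1$, and choose $\alpha$ so that $\Theta_{ij}=\omega z_iz_j$. Then $\nu_{ij}=1/\{4\cosh^2(\omega/2)\}$, and
$$T_{\rm eff}=T+\frac{p\,\omega^2}{4\cosh^2(\omega/2)}+O(1).$$
Homophily and heterophily are equally valuable here. The network is worth at most about $0.44p$ periods, a value reached at $|\omega|\approx2.40$.

Take this $\omega$ and $\log p\ll T\ll p$. In a shrinking neighborhood of these parameters, the best guarantee is a factor of about $3.32$ for variance forecasts and $55\%$ of the optimal Sharpe ratio. For plug-in estimators, the figures are at best about $4.03$ and $47\%$. Without the network, the forecast factor diverges and the guaranteed fraction tends to zero.

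## 5. Conclusion

A dense network that reflects every factor acts like a number of periods proportional to $p$, once $r+1$ actual periods are available. This gives bounded errors for all portfolios, and (2.4) determines the best bound.

The results assume independent Gaussian periods and the exact linear link of the NAAF model. The estimator (2.5) is designed for the worst portfolio, and it is deliberately biased for a single portfolio fixed in advance. Two questions remain open: the exact constant when $T=O(\log p)$, and the effect of a misspecified link.

## Supplementary Material

### S.1 Notation and Lemmas

The constants $c,C>0$ depend only on $K$, $M$ and $r$. For matrices, $O_p$ and $o_p$ refer to the spectral norm, which is equivalent to the Frobenius norm at bounded rank. Orthogonal projections of equal rank satisfy $\|P_1-P_2\|=\|(I-P_1)P_2\|$.

Let $X=(\mathbf 1_p,B)$, with rows $x_i^\top$, and let $P_X$ project onto its columns. Put $\Lambda_i=\sum_{j\ne i}\nu_{ij}x_jx_j^\top$. Assumption 1 gives $\nu_{ij}\ge c$, $X^\top X\succeq cpI$ and $\Lambda_i\succeq cpI$. The matrix $p\Phi_i$ is the Schur complement of the first entry of $\Lambda_i$, so $cI\preceq\Phi_i\preceq CI$.

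We have $Z=BF+\mathcal E$, where $F$ and $\mathcal E$ are independent and have $n$ independent columns with laws $N(0,I_r/n)$ and $N(0,\Sigma_e/n)$. The standard bound for Gaussian matrices gives $\|\mathcal E\|=O_p(1+\tau^{-1/2})$.

For a unit vector $u\in\mathbb R^r$, let $\mathcal L_u=\Sigma_e^{-1/2}\otimes u^\top$. Then
$$\mathcal L_u\operatorname{vec}B=\Sigma_e^{-1/2}Bu,\qquad u^\top Gu=p^{-1}\operatorname{tr}(\mathcal L_uV\mathcal L_u^\top).$$

**Lemma 1.** *The bounds (3.1) hold. Moreover, $\|V\|\le C\gamma$ and $\|V^{1/2}(I_p\otimes\Omega)\|\le C$.*

*Proof.* The last claim follows from $V^{-1}\succeq\mathcal I\succeq cI_p\otimes\Omega^2$. Also $V^{-1}\succeq(\tau+cv^2)\Sigma_e^{-1}\otimes I_r$, so $\gamma\le1/(\tau+cv^2)$ and $\|V\|\le K/(\tau+cv^2)$.

Choose a unit vector $u$ with $\|\Omega u\|=v$, and put $\mathcal U=I_p\otimes u$. Then
$$\mathcal U^\top V\mathcal U\succeq(\mathcal U^\top V^{-1}\mathcal U)^{-1}\succeq\Sigma_e/(\tau+Cv^2).$$
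Hence $\gamma\ge u^\top Gu\ge1/(\tau+Cv^2)$. ∎

The next lemma links the loss to the loading error in both directions, with the same constant.

**Lemma 2.** *(a) If $\|\Sigma_e^{-1/2}(B_*-B)\|\le\sinh\rho$, then*
$$d(\cosh\rho\;\Sigma_e+B_*B_*^\top/\cosh\rho,\ \Sigma_Y)\le\rho.$$
*(b) Let $Q$ project onto eigenvectors of $\Sigma_e^{-1/2}\check\Sigma\Sigma_e^{-1/2}$ for its $p-r$ smallest eigenvalues. Suppose $d_0(\check\Sigma,\Sigma_Y)\le\rho$ and $\kappa^{-1}:=\sigma_r^2(\Sigma_e^{-1/2}B)-e^{2\rho}>0$. Then*
$$\|Q\Sigma_e^{-1/2}B\|^2\,(1-\kappa\sinh^2\rho)\le(1+\kappa)\sinh^2\rho .$$

*Proof.* By congruence, we may take $\Sigma_e=I_p$.

(a) Put $k=\cosh\rho$ and $s=\sinh\rho$, so that $k\pm s=e^{\pm\rho}$. For a unit vector $w$, let $a=\|B^\top w\|$ and $a_*=\|B_*^\top w\|$. Then $|a-a_*|\le s$. The Cauchy–Schwarz inequality gives
$$(a_*+s)^2\le(k+s)(a_*^2/k+s),\qquad (a+s)^2\le k\{a^2/(k-s)+s\}.$$
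The first yields $a^2+1\le e^\rho(a_*^2/k+k)$. The second yields $a_*^2/k+k\le e^\rho(a^2+1)$.

(b) Rescale $\check\Sigma$ so that $d\le\rho$. Its $(r+1)$th largest eigenvalue is at most $e^\rho$. Hence $y^\top\Sigma_Yy\le e^{2\rho}$ for unit vectors $y$ in the range of $Q$. It follows that $s:=\|QB\|\le e^\rho$ and that $B^\top PB\succeq\kappa^{-1}I$, where $P=I-Q$.

Assume $s>0$. Take a unit vector $y$ in the range of $Q$ with $\|B^\top y\|=s$, and put
$$x=PB(B^\top PB)^{-1}B^\top y/s. \tag{S.1}$$
Then $B^\top x=B^\top y/s$, $\|x\|^2\le\kappa$ and $x^\top y=x^\top\check\Sigma y=0$. The correlation $\varrho$ of $x$ and $y$ under $\Sigma_Y$ is positive and satisfies
$$\varrho^2\ge s^2/\{(1+\kappa)(1+s^2)\}.$$

Scale $x$ and $y$ to have unit variance under $\Sigma_Y$. Their sum and difference have equal variance under $\check\Sigma$, so $(1+\varrho)/(1-\varrho)\le e^{2\rho}$. Thus $\varrho\le\tanh\rho$, which is Wielandt's inequality. Combining the two bounds on $\varrho$ proves the claim. ∎

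**Lemma 3.** *Let $W_{ij}=W_{ji}$, $i<j$, be independent centered Bernoulli variables with variances $\nu'_{ij}\ge c$. Let $a_{ij}\in\mathbb R^r$ be nonrandom with $\|a_{ij}\|\le C$, and let $\xi$ have blocks $\xi_i=p^{-1}\sum_{j\ne i}W_{ij}a_{ij}$. Let $\eta\sim N(0,p^{-1}\tau\Sigma_e^{-1}\otimes S)$ be independent of $\xi$. Put*
$$\zeta=(I_p\otimes\Omega)\xi+\eta,\qquad \delta=\|S-I_r\|+\max_i\Big\|p^{-1}\sum_{j\ne i}\nu'_{ij}a_{ij}a_{ij}^\top-\Phi_i\Big\|.$$
*Then $\mathrm E\|V^{1/2}\zeta\|^2\le C(1+\delta)$, and for every unit vector $u$,*
$$\mathrm E\,\big|\|\mathcal L_uV\zeta\|^2-u^\top Gu\big|\le C\gamma(\delta+p^{-1/2}).$$

*Proof.* Two nodes share one edge, so the off-diagonal blocks of $\operatorname{cov}(\xi)$ are $O(p^{-2})$. By Lemma 1,
$$\operatorname{cov}(V^{1/2}\zeta)=p^{-1}(I+R_1+R_2),\qquad\|R_1\|\le C\delta,\quad\|R_2\|_F\le C.$$
This proves the first claim.

The quantity $\|\mathcal L_uV\zeta\|^2$ is a quadratic form in $V^{1/2}\zeta$ with matrix $\mathcal M=V^{1/2}\mathcal L_u^\top\mathcal L_uV^{1/2}$. We have $\|\mathcal M\|\le C\gamma$ and $p^{-1}\operatorname{tr}\mathcal M=u^\top Gu$. Its mean is therefore within $C\gamma(\delta+p^{-1/2})$ of $u^\top Gu$.

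Write $V^{1/2}\zeta=Dz$, where $z$ has independent standardized entries with bounded fourth moments. The variance of the quadratic form is at most
$$C\|D^\top\mathcal MD\|_F^2\le Cp\gamma^2\|DD^\top\|^2\le C\gamma^2(1+\delta)^2/p.\qquad∎$$

For the next lemma, let $W=A-\psi'(\Theta)$, with $\psi'$ applied entrywise. Let $N$ have rows $N_i^\top$, where $N_i=\Lambda_i^{-1}\sum_{j\ne i}W_{ij}x_j$, and let $N_b$ consist of its last $r$ columns. Block inversion gives
$$\Phi_iN_{b,i}=p^{-1}\sum_{j\ne i}W_{ij}(b_j-\bar b_i). \tag{S.2}$$
Expansions of this kind are known for the maximum likelihood estimator when $\Omega$ is positive definite and well conditioned (Li et al., 2023; Tian et al., 2026). We need one for indefinite and nearly singular $\Omega$.

**Lemma 4.** *(a) We have $\tilde QB\Omega=O_p(1)$ and $cv-O_p(p^{-1/2})\le\tilde v\le Cv+O_p(p^{-1/2})$.*

*(b) If $pv^2\to\infty$, then*
$$\hat QB\Omega=-N_b+o_p(1),\qquad\hat\Theta-\Theta=O_p(\sqrt p),\qquad\max_ip^{-1}\sum_j(\hat\Theta_{ij}-\Theta_{ij})^2=o_p(1).$$

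*Proof.* If $L$ has rank at most $r$, then $\|\mathcal Q(\Theta')J\Theta'J\|=\sigma_{r+1}(J\Theta'J)\le\|J\Theta'J-L\|$. Hence $\|\mathcal Q(\Theta')L\|\le2\|J\Theta'J-L\|$. Whenever $\sigma_r(JB')\ge c\sqrt p$, it follows that
$$\|\mathcal Q(\Theta')B'\Omega\|\le Cp^{-1/2}\|J(\Theta'-B'\Omega B'^\top)J\|. \tag{S.3}$$

(a) A symmetric $p\times p$ matrix with independent centered entries, bounded by $1$ and of variance at most $1/4$, has norm at most $1.5\sqrt p$ with probability tending to one (Bandeira and van Handel, 2016, Corollary 3.12, with symmetrization). The diagonal of $W$ has norm at most $1$, so we may assume $\|W\|\le2\sqrt p$.

We use the usual nuclear norm argument (Negahban and Wainwright, 2011). Write $\Delta=\tilde\Theta-\Theta=\Delta_1+\Delta_2$, where $\Delta_2$ is the compression of $\Delta$ to the kernel of $\Theta$. Then $\Delta_1$ has rank at most $2r+4$, and $\|\tilde\Theta\|_*\ge\|\Theta\|_*+\|\Delta_2\|_*-\|\Delta_1\|_*$. Strong convexity gives
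$$c\|\Delta\|_F^2\le\langle W,\Delta\rangle+2\sqrt p\,(\|\Delta_1\|_*-\|\Delta_2\|_*)\le4\sqrt p\,\|\Delta_1\|_*\le C\sqrt p\,\|\Delta\|_F.$$
Thus $\|\Delta\|_F\le C\sqrt p$. The claims follow from (S.3), Weyl's inequality and $\sigma_r(J\Theta J)\asymp pv$.

(b) Put $D=NX^\top+XN^\top$, $\Theta^*=\Theta+D$ and $W^*=A-\psi'(\Theta^*)$. We have $\mathrm E\|N_i\|^4\le Cp^{-2}$. Hence $\|N\|_F=O_p(1)$, $\max_i\|N_i\|=o_p(1)$ and $\|W^*\|\le\|W\|+\|D\|_F=O_p(\sqrt p)$.

Since $\psi''$ is Lipschitz, $W^*_{ij}=W_{ij}-\nu_{ij}D_{ij}+O(D_{ij}^2)$ for $i\ne j$. By the definition of $N_i$,
$$\sum_jW^*_{ij}x_j=W^*_{ii}x_i-\sum_{j\ne i}\nu_{ij}x_jx_i^\top N_j+O\Big(\sum_jD_{ij}^2\Big).$$
The middle term is linear in fewer than $p^2$ independent centered edges, with coefficients $O(1/p)$. All three terms therefore have bounded second moments. Thus $\|W^*X\|_F=O_p(\sqrt p)$ and $\|W^*P_X\|_F=O_p(1)$.

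Let $\tilde P=I-\tilde Q$. By (a), $\tilde QX=O_p(1/v)$, so $\tilde P-P_X=O_p\{1/(v\sqrt p)\}$. Consequently,
$$\|W^*\tilde P\|_F=O_p(1/v),\qquad\|\tilde Q\Theta^*\tilde Q\|_F=\|\tilde Q(B\Omega B^\top+D)\tilde Q\|_F=O_p(1/v).$$

The matrix $\Theta^\circ=\Theta^*-\tilde Q\Theta^*\tilde Q$ is feasible in Step 3. The difference $\Delta=\hat\Theta-\Theta^\circ$ satisfies $\Delta=\tilde P\Delta+\tilde Q\Delta\tilde P$, so
$$c\|\Delta\|_F^2\le\langle A-\psi'(\Theta^\circ),\Delta\rangle\le\big(2\|W^*\tilde P\|_F+\|\Theta^*-\Theta^\circ\|_F\big)\|\Delta\|_F.$$
Hence $\|\hat\Theta-\Theta^*\|_F=O_p(1/v)=o_p(\sqrt p)$, which proves the last two claims.

For the first, set $B'=B+N_b\Omega^{-1}=B+o_p(\sqrt p)$. Then
$$J(\Theta^*-B'\Omega B'^\top)J=-JN_b\Omega^{-1}N_b^\top J=O_p(1/v).$$
By (S.3), $\hat Q(B\Omega+N_b)=o_p(1)$. In particular $\hat QX=O_p(1/v)$, so $I-\hat Q=P_X+o_p(1)$. The entries of $X^\top N$ are linear in the centered edges with coefficients $O(1/p)$, so $P_XN_b=O_p(p^{-1/2})$. Thus $\hat QN_b=N_b+o_p(1)$, which completes the proof. ∎

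**Lemma 5.** *Under Assumptions 1 and 2, let $U=F^\top(FF^\top)^{-1/2}$ and $H=F\hat U$. Then*
$$HH^\top=I_r+o_p(1),\qquad\hat UH^{-1}=U+o_p(1),\qquad\hat\Sigma_e=\Sigma_e+o_p(1).$$

*Proof.* We have $FF^\top=I_r+o_p(1)$. By Wedin (1972), there is an orthogonal $O$ with
$$\|\hat UO-U\|\le C\|\mathcal E\|/\sigma_r(BF)=O_p(n^{-1/2}+p^{-1/2})=o_p(t_p).$$
This gives the first two claims.

Gaussian tail bounds show that the entries of $\mathcal E\mathcal E^\top-\Sigma_e$ and of $\mathcal EU$ are uniformly $O_p(\sqrt{\log(p)/n})$. Hence the rows of
$$Z(I-\hat U\hat U^\top)-\mathcal E=(BF+\mathcal E)(UU^\top-\hat U\hat U^\top)-\mathcal EUU^\top$$
have norms uniformly $o_p(t_p)$. The residual covariance in Step 4 thus has entrywise error $o_p(t_p)$. With probability tending to one, thresholding keeps all true zeros at zero and leaves errors at most $2t_p$ elsewhere. Then $\|\hat\Sigma_e-\Sigma_e\|\le2m_pt_p\to0$. ∎

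### S.2 Proof of Theorem 1

We first show that $\tilde Z-BF=O_p(\tilde s)$. If $\tilde v^2<\tau$, this follows from the bound on $\|\mathcal E\|$. Otherwise,
$$\tilde Z-BF=-\tilde QBF+(I-\tilde Q)\mathcal E.$$
Since $\tilde Q$ is independent of $\mathcal E$, we have $\mathrm E\|(I-\tilde Q)\mathcal E\|_F^2\le(r+1)K$. By Lemma 4(a) and $\|B\|\le C\sqrt p$, we have $\tilde v\|\tilde QB\|=O_p(1)$. In this case $1/\tilde v\le\sqrt2\,\tilde s$, so the claim follows.

For each $n\ge r$, the matrix $F$ has rank $r$ almost surely, and $FF^\top\to I_r$ as $n\to\infty$. Thus $\|F\|$ and $1/\sigma_r(F)$ are $O_p(1)$ uniformly in $n\ge r$. Uniformly in $w$, we obtain
$$\|\tilde Z^\top w\|^2\le O_p(1)(\|B^\top w\|^2+\tilde s^2\|w\|^2),\qquad\|B^\top w\|^2\le O_p(1)(\|\tilde Z^\top w\|^2+\tilde s^2\|w\|^2).$$
These give $\tilde\Sigma_Y\preceq O_p(\tilde s)\Sigma_Y$ and $\Sigma_Y\preceq O_p(\tilde s)\tilde\Sigma_Y$. Finally, Lemma 4(a) and $\tau\ge1/p$ imply $\log\tilde s=\rho_p+O_p(1)$. ∎

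### S.3 Proof of Theorem 2

Put $B_*=\hat BH^{-1}$, $B_Y=\hat B_YH^{-1}$ and $B_A=\hat B_AH^{-1}$. It suffices to prove
$$\hat\gamma/\gamma=1+o_p(1),\qquad\|\Sigma_e^{-1/2}(B_*-B)\|=\sqrt\gamma+o_p(1+\sqrt\gamma). \tag{S.4}$$
Indeed, let $\sinh\rho$ equal this norm. Then $\rho=\operatorname{arsinh}\sqrt\gamma+o_p(1)$ and $\cosh\rho/\sqrt{1+\hat\gamma}=1+o_p(1)$. By Lemma 5, $\hat\Sigma_Y$ is within $o_p(1)$ in $d$ of the matrix in Lemma 2(a). The triangle inequality then gives the theorem.

Lemma 5 also gives
$$B_Y-B=\mathcal E\hat UH^{-1}=\mathcal EU+o_p(1+\tau^{-1/2}), \tag{S.5}$$
where $\operatorname{vec}(\mathcal EU)\sim N(0,n^{-1}\Sigma_e\otimes I_r)$ is independent of $A$.

By Lemma 4(a), the probability that Step 5 uses the network tends to zero if $pv^2$ is bounded. It tends to one if $pv^2/n$ is bounded away from zero. Passing to subsequences, it therefore suffices to prove (S.4) for the version without the network when $pv^2/n\to0$, and for the version with the network when $pv^2\to\infty$.

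*Without the network.* Here $B_*=B_Y$ and $\hat\gamma=1/\tau$, and (3.1) gives $\gamma\tau\to1$. By the law of large numbers, $\|\Sigma_e^{-1/2}\mathcal EU\|^2=\{1+o_p(1)\}/\tau$. Thus (S.4) follows from (S.5).

*With the network.* Since $I-\hat Q$ has rank $r+1$ and depends only on $A$, we have $(I-\hat Q)\mathcal E=O_p(1)$ and $(I-\hat Q)\mathcal EU=O_p(n^{-1/2})$. Hence $B_A-B=-\hat QB+o_p(1)$, and Lemma 4(b) gives
$$(B_A-B)\Omega=N_b+o_p(1),\qquad B_A-B=o_p(\sqrt p). \tag{S.6}$$

Let $\Omega_*$, $\Phi_{*i}$ and $\mathcal I_*$ be the quantities in Step 5 computed from $B_A$ in place of $\hat B_A$. Put $V_*=(\mathcal I_*+\tau\hat\Sigma_e^{-1}\otimes HH^\top)^{-1}$. Then $\hat\Omega=H^{-1}\Omega_*H^{-\top}$ and $\hat\Phi_i=H^\top\Phi_{*i}H$. It follows that $\hat V=(I_p\otimes H^\top)V_*(I_p\otimes H)$ and
$$\operatorname{vec}(B_*-B)=V_*\{\mathcal I_*\operatorname{vec}(B_A-B)+\tau(\hat\Sigma_e^{-1}\otimes HH^\top)\operatorname{vec}(B_Y-B)\}. \tag{S.7}$$

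With $\Gamma=(JB_A)^+=O_p(p^{-1/2})$ and $\Delta=\Gamma(B_A-B)$, we have
$$\Omega_*=(I-\Delta)\Omega(I-\Delta)^\top+\Gamma(\hat\Theta-\Theta)\Gamma^\top.$$
By (S.6), $\Delta=o_p(1)$ and $\Delta\Omega=O_p(p^{-1/2})$. Hence $\Omega_*-\Omega=O_p(p^{-1/2})$, and $\Omega_*\Omega^{-1}=I+o_p(1)$.

Lemma 4(b) and (S.6) also give $\max_i\|\Phi_{*i}-\Phi_i\|=o_p(1)$. Therefore
$$\mathcal I_*=(I_p\otimes\Omega)\{\operatorname{diag}(\Phi_i)+o_p(1)\}(I_p\otimes\Omega),\qquad V_*=V^{1/2}\{I+o_p(1)\}V^{1/2}.$$
Together with Lemma 5, this proves $\hat\gamma/\gamma=1+o_p(1)$.

Now define
$$\zeta=(I_p\otimes\Omega)\operatorname{diag}(\Phi_i)\operatorname{vec}N_b+\tau(\Sigma_e^{-1}\otimes I_r)\operatorname{vec}(\mathcal EU).$$
By (S.2), Lemma 3 applies to $\zeta$ with $\delta=0$. Substitute (S.5) and (S.6) into (S.7), and use Lemma 1 and $\gamma\tau\le1$. This gives
$$\operatorname{vec}(B_*-B)=V\zeta+o_p(\sqrt\gamma)+o_p\{\gamma\tau(1+\tau^{-1/2})\}=V\zeta+o_p(1+\sqrt\gamma).$$
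Lemma 3 and polarization yield $(B_*-B)^\top\Sigma_e^{-1}(B_*-B)=G+o_p(1+\gamma)$, which proves (S.4). ∎

### S.4 Proof of Theorem 3

Denote the given loadings and degree parameters by $B_0$ and $\alpha_0$. In this section, $\bar b_i$, $\Phi_i$, $V$, $G$ and $\gamma$ are computed at these values.

Let $\theta\in\mathbb R^{pr}$ have independent coordinates with density $R^{-1}\cos^2\{\pi x/(2R)\}$ on $[-R,R]$. This density has Fisher information $\pi^2/R^2$. The prior $\Pi_p$ is defined by
$$\operatorname{vec}B=\operatorname{vec}B_0+\sqrt{\gamma/p}\;\theta,\qquad\alpha_i=\alpha_{0i}-\bar b_i^\top\Omega(b_i-b_{0i}).$$
Since $\gamma/p\le1/n\to0$, its support lies in $\Xi_{2K}$ for large $p$.

**Lemma 6.** *For each $\varepsilon\in(0,1)$, there is an $R$ such that every data-dependent orthogonal projection $Q$ of rank $p-r$ satisfies*
$$\Pr\nolimits_{\Pi_p}\{\|Q\Sigma_e^{-1/2}B\|\le(1-\varepsilon)\sqrt\gamma\}\to0.$$

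*Proof.* We use the integration by parts behind the van Trees inequality (Gill and Levit, 1995). A cutoff turns it into a statement about probabilities.

Let $u$ be a leading unit eigenvector of $G$, and put
$$h=\gamma^{-1/2}\Sigma_e^{-1/2}(B-B_0)u=p^{-1/2}\mathcal L_u\theta,\qquad\mathcal K=\gamma^{-1}p^{-1/2}\mathcal L_uV.$$
Then $\|\mathcal K\|\le Cp^{-1/2}$ and $p^{-1/2}\operatorname{tr}(\mathcal K^\top\mathcal L_u)=1$.

Add $f_1,\dots,f_T$ to the data. Let $\mathcal S$ be the gradient in $\theta$ of the log joint density of $\theta$ and the data. In our submodel, $\partial\Theta_{ij}/\partial b_i=\Omega(b_j-\bar b_i)$ for $j\ne i$. Hence
$$\mathcal S=\sqrt{\gamma p}\,\zeta+\mathcal S_0,$$
where $\mathcal S_0$ is the score of the prior. Given $\theta$ and the factors, $\zeta$ has the form in Lemma 3, with $a_{ij}=b_j-\bar b_i$ and $S=n^{-1}\sum_tf_tf_t^\top$.

The perturbations tend to zero uniformly and $T\to\infty$, so $\mathrm E\delta\to0$. Lemma 3 shows that $\gamma^{-1/2}\|\mathcal L_uV\zeta\|\to1$ in $L^1$. By the law of large numbers, $\|\mathcal S_0\|/\sqrt{pr}\to\pi/R$ in $L^1$. Thus, with $C$ independent of $R$,
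$$\mathrm E\,(\|\mathcal K\mathcal S\|-1-C/R)_+\to0. \tag{S.8}$$

Let $\hat h$ be any function of the data. Take a smooth $\chi$ with values in $[0,1]$ that equals one on $[0,(1-\varepsilon/2)^2]$ and vanishes beyond $(1-\varepsilon/4)^2$. Define
$$\phi=\chi(\|\hat h-h\|^2),\qquad g=\phi\,\mathcal K^\top(\hat h-h).$$
The divergence of $g$ in $\theta$ is
$$-\phi-2p^{-1/2}\chi'(\|\hat h-h\|^2)\,(\hat h-h)^\top\mathcal L_u\mathcal K^\top(\hat h-h)=-\phi+O(1/p),$$
uniformly in $\theta$ and the data. The prior density vanishes on the boundary of its cube. Integration by parts and (S.8) therefore give
$$\mathrm E\phi+O(1/p)=\mathrm E(g^\top\mathcal S)\le(1-\varepsilon/4)\,\mathrm E(\phi\|\mathcal K\mathcal S\|)\le(1-\varepsilon/4)(1+C/R)\,\mathrm E\phi+o(1).$$
Choose $R$ so that the last coefficient is less than one. Then $\mathrm E\phi\to0$, and so
$$\Pr\nolimits_{\Pi_p}(\|\hat h-h\|\le1-\varepsilon/2)\to0. \tag{S.9}$$

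Now take $\hat h=-\gamma^{-1/2}Q\Sigma_e^{-1/2}B_0u$. Then
$$h-\hat h=\gamma^{-1/2}Q\Sigma_e^{-1/2}Bu+(I-Q)h.$$
Let $P_0$ project onto the columns of $\Sigma_e^{-1/2}B_0$. On the event in the lemma, $\|Q\Sigma_e^{-1/2}B_0\|=O(\sqrt\gamma)$, so $\|I-Q-P_0\|=O(\sqrt{\gamma/p})\to0$. Also $\|h\|\le CR$ and $\mathrm E\|P_0h\|^2=O(1/p)$. On that event, therefore, $\|h-\hat h\|\le1-\varepsilon+o_p(1)$. By (S.9), its probability tends to zero. ∎

To prove the theorem, take $R$ from Lemma 6 with $\varepsilon/2$ in place of $\varepsilon$. Apply Lemma 2(b) with $\sinh\rho=(1-\varepsilon)\sqrt\gamma$. Its projection $Q$ is a function of the data, because the prior fixes $\Sigma_e$. Since $\gamma=o(p)$, we have $\kappa=O(1/p)$ and $\kappa\sinh^2\rho\to0$. For large $p$, the event $d_0\le\rho$ thus implies $\|Q\Sigma_e^{-1/2}B\|\le(1-\varepsilon/2)\sqrt\gamma$. By Lemma 6, its probability tends to zero. ∎

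### S.5 Proof of Theorem 4

*Case $T\ge r+1$.* Regard $\check\Sigma$ as an estimator that receives $T'=T\lceil a_p\rceil$ periods and ignores the extra ones. Let $\gamma'$ be the value of $\gamma$ at $T'$. By (3.1) and $\operatorname{arsinh}x\ge\frac12\log(1+x^2)$,
$$\operatorname{arsinh}(\sqrt{\gamma'}/2)\ge\rho_p-\tfrac12\log\lceil a_p\rceil-C\ge\rho_p-a_p$$
for large $p$. Apply Theorem 3 with $\varepsilon=1/2$, and choose a parameter at which the probability is at most its prior average.

*Case $T\le r$.* Denote the given parameters by $\mu_0,B_0,\alpha_0$. Draw $(\iota_0,\iota)$ uniformly from a fixed small ball around zero in $\mathbb R\times\mathbb R^r$, and set
$$\mu=\mu_0+\iota_0\mathbf 1_p,\qquad B=B_0+\mathbf 1_p\iota^\top,\qquad\alpha=\alpha_0-B_0\Omega\iota-\tfrac12(\iota^\top\Omega\iota)\mathbf 1_p.$$
These parameters lie in $\Xi_{2K}$. As ZFZ observed in their discussion of identifiability, this shift leaves $\Theta$ unchanged. Write $\Sigma_\iota$ for the resulting covariance of $Y_t$.

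The data depend on $(\iota_0,\iota)$ only through the $T\le r$ linear forms $\iota_0+\iota^\top f_t$. Condition on these forms, the factors, the errors and $A$, and draw a conditionally independent copy $(\iota_0',\iota')$. The conditional law has a density on an affine space of dimension at least one, on which $\iota$ determines $\iota_0$. Hence $\iota\ne\iota'$ almost surely. For each of the finitely many values of $T$, the law of $(\iota,\iota')$ does not depend on $p$.

Since $X^\top X\succeq cpI$, there is a $w$ with $\mathbf 1_p^\top w=1$, $B^\top w=0$ and $\|w\|^2\le C/p$. Its variance is at most $C/p$ under $\Sigma_\iota$ and at least $\|\iota-\iota'\|^2$ under $\Sigma_{\iota'}$. Thus $d(\Sigma_\iota,\Sigma_{\iota'})\ge\log(cp\|\iota-\iota'\|^2)$.

By Jensen's inequality, conditional independence and the triangle inequality,
$$\big[\Pr\{d(\check\Sigma,\Sigma_\iota)\le\rho_p-a_p\}\big]^2\le\Pr\{d(\Sigma_\iota,\Sigma_{\iota'})\le\log p-2a_p\}\le\Pr(c\|\iota-\iota'\|^2\le e^{-2a_p})\to0.$$
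Again, choose a parameter at which the probability is at most its prior average. ∎

### S.6 Proof of Proposition 1

Replacing $\check\Sigma_e$ by $\Sigma_e$ changes $d_0$ by $o_p(1)$. By congruence, we may then take $\Sigma_e=I_p$. With probability tending to one, $\check B$ has rank $r$. Let $P$ project onto its columns, and put $Q=I-P$ and $s=\|QB\|$.

Consistency gives $s=o_p(\sqrt p)$. Lemma 6 gives $s\ge(1-\varepsilon)\sqrt\gamma$ with probability tending to one. Define $y$ and $x$ as in (S.1). Then $\|x\|=O_p(p^{-1/2})$, $\|\check B^\top x\|=1+o_p(1)$ and $\check B^\top y=0$.

For $w=ax+by$, uniformly in $(a,b)$,
$$w^\top\check\Sigma w=\{1+o_p(1)\}(a^2+b^2),\qquad w^\top\Sigma_Yw=\{1+o_p(1)\}\{(a+bs)^2+b^2\}.$$
The second relation uses $a^2\le(1+s^2)\{(a+bs)^2+b^2\}$ and $(1+s^2)\|x\|^2=o_p(1)$.

The form $(a+bs)^2+b^2$ has determinant $1$ and trace $2+s^2$, so its eigenvalues are $\exp\{\pm2\operatorname{arsinh}(s/2)\}$. Hence $d_0\ge2\operatorname{arsinh}(s/2)-o_p(1)$. ∎
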